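\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ONC}{\mathbb{P}_{\mathrm{ONC}}}
\newcommand{\THR}{\mathbb{P}_{\mathrm{THR}}}
\newcommand{\ADD}{\mathbb{P}_{\mathrm{ADD}}}
\newcommand{\IND}{\mathbb{P}_{\mathrm{IND}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}

\begin{document}

\title{Block-Coded Geographic Caching Can Beat Independent Caching in the Poisson SIR Model If and Only If the Path-Loss Exponent Is Below Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when the {\em block-coded} caching policy of Elias and B{\l}aszczyszyn has a larger hit probability than optimal {\em independent caching} of whole contents. Coverage is defined by the signal-to-interference-plus-noise ratio, with power-law path loss of exponent $\beta>2$. In the Poisson network without noise, block coding wins for some coverage threshold, popularity distribution and cache size if and only if $\beta<4$. For $\beta\ge4$, independent uncoded caching is optimal in this network, at every threshold, even among policies in which stations independently draw how much coded data of each content to store. It remains at least as good as block coding under sufficiently small noise. Conversely, block coding wins at all sufficiently low thresholds, for a suitable library, in every stationary ergodic network whose interference has a finite mean once the strongest station is removed. This covers Poisson networks for $\beta<4$, Ginibre networks for $\beta<6$, and lattices for every $\beta$. In the noiseless Poisson network, the largest low-threshold gain vanishes like $\pi(4-\beta)^3/600$ as $\beta\uparrow4$.
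\end{abstract}

\begin{IEEEkeywords}
Cellular caching, Network coding, Hit probability, SINR coverage, Phase transition, Stochastic geometry.
\end{IEEEkeywords}

\section{Introduction}

A user of a dense cellular network can often reach several Base Stations (BSs). If these stations carry caches, it is wasteful to fill them all with the same data. There are two standard ways to make them differ without coordination. The first is {\em randomization}: each BS independently draws a set of whole contents~\cite{BG}. The second is {\em coding}: each BS stores its own linear combination of $k$ contents in one memory block, and any $k$ stations deliver all of them~\cite{EB}.

Elias and B{\l}aszczyszyn~\cite{EB} optimized the second policy and pointed out that it is hard to compare with the first. In their experiments it was generally no worse. The gain was clear in the Boolean coverage model, but they found little room for improvement in the Signal-to-Interference-plus-Noise Ratio (SINR) model, which they evaluated without noise and with path-loss exponent $\beta=3$. It is natural to ask whether the ranking of the two policies depends on this exponent.

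In this work we show that it does, and that the transition is sharp. Consider first the Poisson network without noise, called the SIR model. For $\beta\ge4$, {\em block coding never beats independent caching}, whatever the SINR threshold, the popularities and the cache size. Nor does any policy in which BSs independently draw amounts of separately coded contents (Theorem~\ref{t.converse}). For block coding and other deterministic threshold policies, the conclusion survives a small positive noise (Theorem~\ref{t.noise}). For $\beta<4$, block coding wins at all sufficiently low thresholds if the library has a suitable size. Given enough memory blocks, it does so for every Zipf exponent below one (Proposition~\ref{p.zipf}).

The value four has a simple meaning. It is the exponent at which the mean interference in a Poisson network, with the strongest station removed, becomes infinite. We prove that finiteness of this mean lets block coding win at low thresholds in {\em any} stationary ergodic network, with any noise (Theorem~\ref{t.direct}). In particular, at the commonly used exponent $\beta=4$, the Poisson and hexagonal SIR models give opposite answers to whether block coding can pay off.

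\subsection*{Related Work}

Independent caching was optimized by B{\l}aszczyszyn and Giovanidis~\cite{BG}. For the Boolean model, Avrachenkov, Bai and Goseling~\cite{ABG} optimized deterministic allocations of coded chunks. They also proposed random allocations under an average memory constraint, and solved that problem for contents of one chunk. Theorem~\ref{t.converse} solves its analogue for any number of chunks in the Poisson SIR model with $\beta\ge4$.

Altman, Avrachenkov and Goseling~\cite{AAG} showed that coded fragments of a file outperform uncoded fragments. Our uncoded benchmark stores whole contents instead. Xu and Tao~\cite{XT} found coding gains at low decoding thresholds in small-cell networks with interference cancellation. Leong, Dimakis and Ho~\cite{LDH,LDH2} compared replication with coded spreading for one object under other access models. We know of no earlier result that decides between the policies of~\cite{EB} and~\cite{BG} in terms of the path-loss exponent.

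Several of our tools are classical. The Poisson SINR coverage distribution was computed in~\cite{KBK}, as an alternating sum of multiple integrals. We use instead a Laplace transform of Pitman and Yor~\cite{PY}, whose work was connected with the SIR model by Keeler and B{\l}aszczyszyn~\cite{KB}. Lemma~\ref{l.wald} is a Wald-type argument, a discrete version of the comparisons with the exponential law in reliability theory~\cite{BP}. That removing the strongest stations can make the mean interference finite is well known; cf.~\cite{HG}.

Section~\ref{s.model} defines the coverage model and the policies. Section~\ref{s.comparison} contains the results and their proofs. Section~\ref{s.numerical} gives some numerical values, and Section~\ref{s.conclusion} concludes.

\section{SINR Coverage and Caching Model}
\label{s.model}

\subsection{Coverage Number}

The BSs form a simple, stationary, ergodic point process $\Phi=\{X_i\}$ in the plane, of intensity $0<\lambda<\infty$. The user at the origin receives the power $S_i|X_i|^{-\beta}$ from $X_i$, where $\beta>2$. The factors $S_i$ account for transmit power and shadowing. They are positive, independent and identically distributed (i.i.d.), independent of $\Phi$, and have finite moments of all positive orders. Let $Y_1\ge Y_2\ge\ldots$ be the received powers in decreasing order, and put
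$$\alpha:=2/\beta,\qquad I:=\sum_iY_i,\qquad M(y):=\#\{i:Y_i>y\}.$$
By Campbell's formula, $\Ex M(y)=\lambda\pi\Ex[S_1^\alpha]\,y^{-\alpha}$. We choose the unit of power so that
\begin{equation}\label{e.mean}
\Ex M(y)=y^{-\alpha},
\end{equation}
and let $W\ge0$ be the noise power in this unit. Almost surely $0<I<\infty$. For an SINR threshold $\tau>0$, the {\em coverage number} is
\begin{equation}\label{e.N}
N:=\#\{i:Y_i>\tau(W+I-Y_i)\}=M\Bigl(\frac{\tau}{1+\tau}(I+W)\Bigr).
\end{equation}
It satisfies $N\le\lceil1/\tau\rceil$. We write
$$p_n:=\Pr\{N=n\},\qquad x:=1/\tau,\qquad T:=(I+W)^{-\alpha}.$$

\subsubsection*{Poisson Network}
If $\Phi$ is Poisson, the numbers $Y_n^{-\alpha}$ form a unit-rate Poisson process on $(0,\infty)$. The total power is then stable, with $\Ex e^{-sI}=e^{-cs^\alpha}$ and $c:=\Gamma(1-\alpha)$. Its density is bounded and is $O(y^{-1-\alpha})$, and for all $y>0$
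\begin{equation}\label{e.series}
\Pr\{I>y\}=\sum_{n\ge1}f_n\frac{(cy^{-\alpha})^n}{n!},\qquad f_n:=\frac{(-1)^{n-1}}{\Gamma(1-n\alpha)};
\end{equation}
see~\cite[Section XVII.6]{Feller}. The Slivnyak--Mecke formula and the bound $T\le Y_1^{-\alpha}$ give
\begin{equation}\label{e.moments}
\Ex N=x^\alpha\,\Ex T,\qquad \Ex[N(N-1)]\le x^{2\alpha}\,\Ex T^2,\qquad \Ex T^2\le2.
\end{equation}
In the middle inequality we ignore the interference that the two covering stations cause to each other.

\subsection{Content Popularity}

There are $J<\infty$ contents of unit size. Content $j$ is requested with probability $a_j$, independently of the network and the caches. The Zipf distribution with exponent $\gamma$ has $a_j$ proportional to $j^{-\gamma}$.

\subsection{Placement and Recovery Policies}

Each BS has $L\ge1$ memory blocks of unit size. The {\em hit probability} is the probability that the requested content is recovered from the $N$ covering stations. We consider four classes of policies.

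\subsubsection{Block-Coded Policies}
These are the policies of~\cite{EB}. One fixes sets of contents $C_1,\ldots,C_L$, and each BS stores in block $i$ its own linear combination of the contents of $C_i$. Content $j$ is hit when $N\ge\min\{|C_i|:j\in C_i\}$. The best hit probability, that of the Optimal Network Coding policy, is denoted by $\ONC$.

\subsubsection{Threshold Policies}
Content $j$ is hit when $N\ge k_j$, where $k_j\in\{1,2,\ldots,\infty\}$ and $\sum_j1/k_j\le L$. This class contains the block-coded policies and the deterministic allocations of~\cite{ABG}. Its best hit probability is denoted by $\THR$.

\subsubsection{Additive Policies}
Station $i$ stores an amount $\xi_{ij}\in[0,1]$ of maximum distance separable coded data of content $j$. The vectors $(\xi_{ij})_{j\le J}$ are i.i.d.\ over $i$ and independent of the network, and only the average constraint $\sum_j\Ex\xi_{ij}\le L$ is imposed. Content $j$ is hit when its amounts at the covering stations add up to at least one. The supremum of the hit probability is denoted by $\ADD$. Taking $\xi_{ij}=1/k_j$ gives the threshold policies.

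\subsubsection{Independent Uncoded Policies}
These are the additive policies with $\xi_{ij}\in\{0,1\}$. With the convention $0^0=1$, their best hit probability is
\begin{equation}\label{e.IND}
\IND=\max\Bigl\{\sum_ja_j\bigl(1-\Ex(1-b_j)^N\bigr):\ b_j\in[0,1],\ \sum_jb_j\le L\Bigr\}.
\end{equation}
It can be achieved with at most $L$ contents in every BS~\cite[Fact~1]{BG}.

Thus $\ONC\le\THR\le\ADD$ and $\IND\le\ADD$.

\section{Hit Probability Comparison Problem}
\label{s.comparison}

Our goal is to decide for which networks the inequality $\ONC>\IND$ can occur. We first comment on the reach of the two larger coded classes.

\begin{remark}\label{r.scope}
Suppose that independent, uniformly distributed contents are encoded by any map into packets of size $L$, so that any $k_j$ of the packets determine content $j$. Then $\sum_j1/k_j\le L$, by the converse for priority encoding transmission~\cite{PET}. So the recovery thresholds guaranteed by any code, linear or not, define a threshold policy. Our classes do not cover placements that depend on the positions of the BSs. Nor do they cover random sparse combinations of different contents, from which one content may be decoded without the others.
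\end{remark}

\subsection{Reduction to the Coverage Distribution}

A memory share $1/k$ can be spent on a content either by coding it in a block of size $k$, or by caching it with probability $1/k$. The gain of the first choice over the second is
\begin{equation}\label{e.gain}
g_k:=\Ex(1-1/k)^N-\Pr\{N<k\}.
\end{equation}
Note that $g_1=0$.

\begin{lemma}\label{l.reduction}
For all popularities and all $L$, we have $\THR-\IND\le\sup_kg_k$. For $J=kL$ equally popular contents, we have $\ONC-\IND\ge g_k$.
\end{lemma}

\begin{IEEEproof}
Given a threshold policy, take $b_j=1/k_j$ in~\eqref{e.IND}. The two hit probabilities differ by $\sum_ja_jg_{k_j}$, where $g_\infty:=0$. This proves the first claim. For the second, the function $b\mapsto\Ex(1-b)^N$ is convex and nonincreasing, so the maximum in~\eqref{e.IND} is attained at $b_j=1/k$. Compare this with $L$ disjoint blocks of size $k$.
\end{IEEEproof}

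Hence $\sup_kg_k$ is the largest advantage that block coding can have, over all libraries and cache sizes. The next lemma relates such advantages to the shape of the sequence $p_n$.

\begin{lemma}\label{l.wald}
Let $\xi_1,\xi_2,\ldots\in[0,1]$ be i.i.d.\ with mean $b$, and let $u_n:=\Pr\{\xi_1+\dots+\xi_n<1\}$, with $u_0=1$. Then
$$w_m:=\sum_{n=0}^m\bigl(u_n-(1-b)^n\bigr)\ge0$$
for all $m\ge0$, and
\begin{equation}\label{e.abel}
\Ex u_N-\Ex(1-b)^N=\sum_{n\ge1}w_n\,(p_n-p_{n+1}).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $U_m:=\sum_{n<m}u_n$. We have
$$\sum_{n=0}^{m-1}\xi_{n+1}\ind(\xi_1+\dots+\xi_n<1)\ \ge\ \ind(\xi_1+\dots+\xi_m\ge1).$$
Taking expectations gives $bU_m\ge1-u_m$, that is, $U_{m+1}\ge1+(1-b)U_m$. By induction $U_{m+1}\ge\sum_{n=0}^m(1-b)^n$, so $w_m\ge0$. Since $w_0=0$ and $N$ is bounded, \eqref{e.abel} follows by summation by parts.
\end{IEEEproof}

For constant amounts $\xi_i=1/k$ with $k\ge2$, the left side of~\eqref{e.abel} is $-g_k$. In this case
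\begin{equation}\label{e.weights}
w_n=k(1-1/k)^{n+1}\quad(n\ge k-1),\qquad w_n\ge\frac{n^2}{8k}\quad(1\le n\le k).
\end{equation}
The first relation is a geometric sum. The second follows for $n<k$ from $1-(1-1/k)^i\ge i/(2k)$, valid for $i\le k$, and for $n=k$ from $(1-1/k)^{k+1}\ge1/8$.

\subsection{Optimality of Uncoded Caching in the Poisson SIR Model for $\beta\ge4$}

Let $\Phi$ be Poisson and put $R_n:=(I-Y_n)/Y_n$. By a {\em Pareto} variable we mean one with density $\alpha z^{-1-\alpha}$ on $(1,\infty)$. Let $Z_n$ be the sum of $n-1$ Pareto variables and $n+2$ copies of $R_1$, all independent.

\begin{lemma}\label{l.laplace}
Let $\Phi$ be Poisson and $W=0$. Each $p_n$ is a continuous function of $x=1/\tau$, and for $n\ge1$ and $s>0$,
\begin{equation}\label{e.laplace}
\int_0^\infty e^{-sx}(p_n-p_{n+1})\,dx=c^2s^{2\alpha-1}\,\Ex e^{-sZ_n}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
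Define
$$\phi(s):=\alpha\int_1^\infty e^{-sz}z^{-1-\alpha}dz,\qquad \psi(s):=1+\alpha\int_0^1(1-e^{-sz})z^{-1-\alpha}dz.$$
Then $\phi\le1\le\psi$ and
\begin{equation}\label{e.difference}
\psi(s)-\phi(s)=\alpha\int_0^\infty(1-e^{-sz})z^{-1-\alpha}dz=cs^\alpha.
\end{equation}
Given $Y_n$, the ratios $Y_i/Y_n$ with $i<n$ are the order statistics of $n-1$ independent Pareto variables. The ratios with $i>n$ form an independent Poisson process on $(0,1)$ of intensity $Y_n^{-\alpha}\alpha z^{-1-\alpha}dz$. This intensity is infinite and diffuse, so $R_n$ has no atoms. Since $Y_n^{-\alpha}$ is Gamma distributed with shape $n$, we recover the formula of~\cite{PY},
$$\Ex e^{-sR_n}=\phi^{n-1}\psi^{-n}.$$
Now $\Pr\{N\ge n\}=\Pr\{R_n<x\}$. This function of $x$ is continuous and has Laplace transform $s^{-1}\phi^{n-1}\psi^{-n}$. Its second difference in $n$ is $p_n-p_{n+1}$, whose transform is therefore
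$$s^{-1}(\psi-\phi)^2\,\phi^{n-1}\psi^{-n-2}.$$
By~\eqref{e.difference}, this is the right side of~\eqref{e.laplace}.
\end{IEEEproof}

The exponent $2\alpha-1$ in~\eqref{e.laplace} changes sign at $\beta=4$.

\begin{theorem}\label{t.converse}
Let $\Phi$ be Poisson, $W=0$ and $\beta\ge4$. For every $\tau>0$ we have $p_1\ge p_2\ge p_3\ge\ldots$. Consequently, for every $\tau$, every $L$ and all popularities,
$$\ONC\le\THR\le\ADD=\IND.$$
\end{theorem}

\begin{IEEEproof}
For $\alpha\le1/2$, the function $s^{2\alpha-1}$ is the Laplace transform of a positive measure $\mu$ on $[0,\infty)$. It is the unit mass at zero if $\alpha=1/2$, and $z^{-2\alpha}dz/\Gamma(1-2\alpha)$ otherwise. By Lemma~\ref{l.laplace} and the uniqueness of Laplace transforms,
\begin{equation}\label{e.convolution}
(p_n-p_{n+1})\,dx=c^2\,\mu*\mathrm{Law}(Z_n).
\end{equation}
Thus $p_n\ge p_{n+1}$ for almost all $x$, and by continuity for all $x$.

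Given an additive policy, put $b_j:=\Ex\xi_{ij}$. By~\eqref{e.abel}, content $j$ is missed with probability at least $\Ex(1-b_j)^N$. The vector $(b_j)$ is feasible in~\eqref{e.IND}, so $\ADD\le\IND$.
\end{IEEEproof}

\subsection{Stability under Small Noise}

We now show that the inequality $\THR\le\IND$ persists for small $W>0$, with one noise bound for all thresholds and libraries. We bound the noiseless margin from below and the effect of noise from above, both in terms of
$$v:=k\tau^\alpha=kx^{-\alpha}.$$
In this subsection $\Phi$ is Poisson and $\beta\ge4$, and we write $g_k(W)$ to show the dependence on noise. The constants implicit in $\lesssim$ and $\gtrsim$ depend only on $\beta$ and, in the next lemma, on $v_0$.

\begin{lemma}\label{l.margin}
Fix $v_0>0$. Then $-g_k(0)\gtrsim v^3$ whenever $k\ge2$ and $v\le v_0$.
\end{lemma}

\begin{IEEEproof}
For $n\ge2$, let $Z_n'$ be $Z_n$ with one Pareto term removed. The $n-1$ events that a given Pareto term exceeds the sum of all other terms are disjoint. Hence, at $z\ge2$, the density of $Z_n$ is at least
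$$(n-1)\,\alpha z^{-1-\alpha}\,\Pr\{Z_n'<z/2\}.$$
By~\eqref{e.difference}, both $1-\phi$ and $1-1/\psi$ are at most $cs^\alpha$. So $\Ex[1-e^{-sZ_n'}]\le2ncs^\alpha$, and Markov's inequality with $s=2/z$ gives $\Pr\{Z_n'\ge z/2\}\lesssim nz^{-\alpha}$.

There is therefore an $\varepsilon=\varepsilon(\beta)>0$ such that, if $2\le n\le\varepsilon x^\alpha$, then $x\ge4$ and the density of $Z_n$ is at least $n\alpha x^{-1-\alpha}/4$ on $[x/2,x]$. Since $\mu[0,x/2]=(x/2)^{1-2\alpha}/\Gamma(2-2\alpha)$, formula~\eqref{e.convolution} and continuity give
\begin{equation}\label{e.slope}
p_n-p_{n+1}\gtrsim nx^{-3\alpha},\qquad 2\le n\le\varepsilon x^\alpha.
\end{equation}

Suppose that $\varepsilon x^\alpha\ge2$, and put $m:=\min(k,\lfloor\varepsilon x^\alpha\rfloor)$. Then $m\ge2$, and $m\gtrsim k$ because $x^\alpha\ge k/v_0$. All terms in~\eqref{e.abel} are nonnegative, so \eqref{e.weights} and~\eqref{e.slope} yield
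$$-g_k(0)\gtrsim\sum_{n=2}^m\frac{n^3}{k}\,x^{-3\alpha}\gtrsim v^3.$$

In the remaining case, $2/v_0\le x^\alpha\le2/\varepsilon$ and $k\le2v_0/\varepsilon$. By continuity and compactness, it suffices to show that $g_k(0)<0$ for every $x>0$. If $x\le1$, then $N\le1$, and by~\eqref{e.moments}
\begin{equation}\label{e.single}
-g_k(0)=p_1/k=\Ex N/k>0.
\end{equation}
This also shows that $R_1$, and hence $Z_2'$, takes arbitrarily small values with positive probability. The density of $Z_2$ at $z>1$ is at least $\alpha z^{-1-\alpha}\Pr\{Z_2'<z-1\}$, which is locally bounded away from zero. By~\eqref{e.convolution}, $p_2>p_3$ for all $x>1$. As $w_2>0$, we again get $g_k(0)<0$.
\end{IEEEproof}

\begin{lemma}\label{l.perturbation}
For $k\ge2$, $0\le W\le1$ and all $\tau>0$, we have $g_k(W)-g_k(0)\lesssim Wv^{1+1/\alpha}$.
\end{lemma}

\begin{IEEEproof}
Noise can only increase $\Pr\{N<k\}$, so it is enough to bound the increase of $\Ex(1-1/k)^N$. Mark each station independently with probability $1/k$. This expectation is the probability that the strongest marked station does not cover the user.

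Let $Y_*$ be the power of that station, $(1+R)Y_*$ the total marked power, and $I'$ the total unmarked power. Then $\zeta:=Y_*^{-\alpha}/k$ is exponential with mean one, and $xY_*=(v\zeta)^{-1/\alpha}$. The variable $R$ has the law of $R_1$, so it has a finite second moment, $\psi$ being analytic at zero. The variable $I'$ is independent of $(Y_*,R)$ and distributed as $(1-1/k)^{1/\alpha}I$. Its density at $z$ is thus $\lesssim\min(1,z^{-1-\alpha})$.

With $V:=(x-R)Y_*$, the increase to be bounded is $\Pr\{V-W\le I'<V\}$. We condition on the marked stations and distinguish three cases.
\begin{itemize}
\item If $R>x/2$, the conditional probability is $\lesssim W$. This case has probability $\lesssim x^{-1-\alpha}\le v^{1+1/\alpha}$.
\item The case $xY_*\le4W$ means that $v(4W)^\alpha\zeta\ge1$. By Markov's inequality it has probability $\lesssim(vW^\alpha)^{1+1/\alpha}\le Wv^{1+1/\alpha}$.
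\item Otherwise $V-W\ge xY_*/4$, and the conditional probability is $\lesssim W(xY_*)^{-1-\alpha}=W(v\zeta)^{1+1/\alpha}$.
\end{itemize}
Taking expectations and adding the three contributions completes the proof.
\end{IEEEproof}

\begin{theorem}\label{t.noise}
Let $\Phi$ be Poisson and $\beta\ge4$. There is $W_0=W_0(\beta)>0$ such that, for $0\le W\le W_0$, we have $g_k<0$ for all $k\ge2$ and $\tau>0$. For such $W$, the inequalities $\ONC\le\THR\le\IND$ hold for every $\tau$, every $L$ and all popularities.
\end{theorem}

\begin{IEEEproof}
Let $W\le1$. By the Bonferroni and Markov inequalities and~\eqref{e.moments},
$$-g_k(W)\ge\frac{\Ex N}{k}-\Bigl(\frac1{2k^2}+\frac1{k(k-1)}\Bigr)\Ex[N(N-1)]\ge\frac{\Ex(I+1)^{-\alpha}}{v}-\frac5{v^2}.$$
This is positive for $v>v_0:=5/\Ex(I+1)^{-\alpha}$. For $v\le v_0$ we have $v^{1+1/\alpha}\lesssim v^3$, because $1/\alpha\ge2$. Lemmas~\ref{l.margin} and~\ref{l.perturbation} then give $g_k(W)\le(A_1W-A_2)v^3$, with positive constants depending only on $\beta$. Take $W_0<\min(1,A_2/A_1)$ and apply Lemma~\ref{l.reduction}.
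\end{IEEEproof}

\subsection{Coding Gains in Networks with Finite Mean Interference}

We return to a general stationary ergodic network, with any $\beta>2$ and $W\ge0$. Let $\zeta$ be an exponential variable of mean one, independent of the network. For $v>0$ define
\begin{equation}\label{e.FH}
F(v):=\Pr\{T<v\},\qquad H(v):=\Ex e^{-T/v}=\Ex F(v\zeta).
\end{equation}
These are the limiting miss probabilities with and without coding.

\begin{lemma}\label{l.limit}
As $\tau\to0$, we have $\tau^\alpha N\to T$ in probability. If also $k\tau^\alpha\to v$, where $v>0$ is a continuity point of $F$, then $g_k\to H(v)-F(v)$.
\end{lemma}

\begin{IEEEproof}
Given $\Phi$, the count $M(y)$ is a sum of independent indicators. Its conditional mean is the number of BSs in the disc of radius $(S/y)^{1/\beta}$ about the origin, averaged over an independent copy $S$ of $S_1$. By the mean ergodic theorem and dominated convergence, $y^\alpha\Ex[M(y)\mid\Phi]\to1$ in $L^1$ as $y\to0$. The conditional variance is at most the conditional mean, so $y^\alpha M(y)\to1$ in probability.

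Since $M$ is monotone, it follows that $t^\alpha M(tz)\to z^{-\alpha}$ in probability as $t\to0$, uniformly over $z$ in compact subsets of $(0,\infty)$. We may therefore substitute $z=I+W$ and $t=\tau/(1+\tau)$, and use~\eqref{e.N}. The second claim follows from~\eqref{e.gain} by bounded convergence.
\end{IEEEproof}

The next identity holds regardless of the geometry of the network.

\begin{lemma}\label{l.sumrule}
If $\Ex[I-Y_1]<\infty$, then
\begin{equation}\label{e.sumrule}
\int_0^\infty\bigl(H(y^{-\alpha})-F(y^{-\alpha})\bigr)dy=\bigl(\Gamma(1+\beta/2)-1\bigr)W\ \ge0,
\end{equation}
and the integral converges absolutely. Moreover, $H<F$ on a set of positive measure.
\end{lemma}

\begin{IEEEproof}
Put $r(y):=F(y^{-\alpha})-y^{-\alpha}$. By~\eqref{e.mean},
$$r(y)=\Pr\{I+W>y\}-\sum_{i\ge1}\Pr\{Y_i>y\}=\Pr\{Y_1\le y<I+W\}-\sum_{i\ge2}\Pr\{Y_i>y\}.$$
The two terms on the right have integrals $\Ex[I-Y_1]+W$ and $\Ex[I-Y_1]$. So $r$ is integrable and $\int_0^\infty r=W$. Since $\Ex\zeta=1$, we have $H(y^{-\alpha})-y^{-\alpha}=\Ex\,r(y\zeta^{-1/\alpha})$. By Fubini's theorem this function is integrable, with integral $W\,\Ex\zeta^{1/\alpha}=W\,\Gamma(1+\beta/2)$. This proves~\eqref{e.sumrule}.

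Next, the number $A:=\int_0^\infty v^{-3/2}F(v)\,dv$ is positive. It is finite because
$$\int_0^1v^{-3/2}|F(v)-v|\,dv\le\int_0^1v^{-1-1/\alpha}|r(v^{-1/\alpha})|\,dv\le\alpha\int_0^\infty|r|.$$
By~\eqref{e.FH}, $\int_0^\infty v^{-3/2}H(v)\,dv=A\,\Ex\zeta^{1/2}<A$. This proves the last claim.
\end{IEEEproof}

\begin{theorem}\label{t.direct}
Consider a stationary ergodic network with $\Ex[I-Y_1]<\infty$ and any $W\ge0$. There are $v,\delta,\tau_0>0$ with the following property. For every $\tau<\tau_0$ and every $L$, a library of $J=L\lceil v\tau^{-\alpha}\rceil$ equally popular contents satisfies
$$\ONC\ge\IND+\delta.$$
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{l.sumrule}, the integrand of~\eqref{e.sumrule} is negative on a set of positive measure and has a nonnegative integral. Hence $H>F$ on a set of positive measure. Choose a continuity point $v$ of $F$ in this set, and apply Lemmas~\ref{l.limit} and~\ref{l.reduction} with $k=\lceil v\tau^{-\alpha}\rceil$.
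\end{IEEEproof}

The hypothesis is easy to check in the usual models.

\begin{proposition}\label{p.examples}
We have $\Ex[I-Y_1]<\infty$ in each of the following cases.
\begin{enumerate}
\item The second factorial moment measure of $\Phi$ has a density at most $A|z-z'|^\kappa$ at all pairs of locations $(z,z')$, for some $A<\infty$ and $\kappa\ge0$, and $\beta<4+\kappa$. This includes the Poisson process for $\beta<4$ and the Ginibre process for $\beta<6$.
\item Distinct BSs are at distance at least $d>0$, and $\beta>2$ is arbitrary. This includes the uniformly shifted hexagonal lattice.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
In the first case, write $\Ex[I-Y_1]=\int_0^\infty\Ex(M(y)-1)^+dy$. The integrand is at most $y^{-\alpha}$, which is integrable at zero. With $\rho_i:=(S_i/y)^{1/\beta}$, it is also at most
$$\Ex[M(y)(M(y)-1)]\le A\pi^2\,\Ex(\rho_1+\rho_2)^{4+\kappa}=O(y^{-(4+\kappa)/\beta}),$$
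which is integrable at infinity. The Poisson process has $\kappa=0$. The Ginibre process has second factorial moment density $\lambda^2(1-e^{-\pi\lambda|z-z'|^2})$, so one can take $\kappa=2$.

In the second case, the open disc of radius $d/2$ about the origin contains at most one BS. Thus $I-Y_1$ is at most the power received from outside this disc, which has a finite mean by Campbell's formula.
\end{IEEEproof}

In the Poisson network with $\beta\ge4$, the mean $\Ex Y_2=\int_0^\infty z^{1-\beta/2}e^{-z}dz$ is already infinite. Theorems~\ref{t.converse} and~\ref{t.direct} therefore give the following dichotomy.

\begin{corollary}\label{c.main}
In the Poisson network with $W=0$, the following are equivalent:
\begin{enumerate}
\item $\ONC>\IND$ for some threshold, library and cache size;
\item $\ADD>\IND$ for some threshold, library and cache size;
\item $\Ex[I-Y_1]<\infty$;
\item $\beta<4$.
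\end{enumerate}
\end{corollary}

\begin{remark}
Some bound on the noise is necessary in Theorem~\ref{t.noise}. As $W\to\infty$ we have $W^\alpha T\to1$, so the value of $H-F$ at $v=W^{-\alpha}/2$ tends to $e^{-2}>0$. By Lemmas~\ref{l.limit} and~\ref{l.reduction}, block coding can win for every $\beta$ once the noise is large enough.
\end{remark}

\subsection{The Poisson Network below the Critical Exponent}

Theorem~\ref{t.direct} uses large blocks and equal popularities. In the Poisson network, each of these features can be dropped. We start with the block size.

\begin{proposition}\label{p.everyk}
Let $\Phi$ be Poisson, $W=0$ and $\beta<4$. For every $k\ge2$ there is a threshold $\tau$ at which $g_k>0$.
\end{proposition}

\begin{IEEEproof}
The weights~\eqref{e.weights} are summable, so \eqref{e.abel} and~\eqref{e.laplace} give
$$-\int_0^\infty e^{-sx}g_k\,dx=c^2s^{2\alpha-1}\sum_{n\ge1}w_n\Ex e^{-sZ_n}\longrightarrow0\qquad(s\to0).$$
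If $g_k\le0$ for all $x$, monotone convergence gives $g_k=0$ almost everywhere. This contradicts~\eqref{e.single}, which holds for $x\le1$ and every $\beta>2$.
\end{IEEEproof}

For the remaining results put $h(b):=\Ex e^{-bT}$, so that $h(b)=H(1/b)$ for $b>0$. In the Poisson network $F$ is continuous. By Lemma~\ref{l.limit}, as $\tau\to0$,
\begin{equation}\label{e.uniform}
\sup_{v>0}\bigl|\Pr\{\tau^\alpha N<v\}-F(v)\bigr|\to0,\qquad
\sup_{0\le b\le\tau^{-\alpha}}\bigl|\Ex(1-\tau^\alpha b)^N-h(b)\bigr|\to0.
\end{equation}
The convergence is uniform because the functions are monotone with values in $[0,1]$, and their limits are continuous and run between $0$ and $1$.

\begin{proposition}\label{p.zipf}
Let $\Phi$ be Poisson, $W\ge0$, $\beta<4$ and $0\le\gamma<1$. There are $B>0$ and $L_0$ such that, for each $L\ge L_0$ and all sufficiently small $\tau$, the Zipf library with exponent $\gamma$ and $J=\lceil L\tau^{-\alpha}/B\rceil$ contents satisfies $\ONC>\IND$.
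\end{proposition}

\begin{IEEEproof}
We have $F(v)=\Pr\{I>v^{-1/\alpha}-W\}$ and $2<1+1/\alpha<3$. Hence~\eqref{e.series} gives
$$F(v)=v+\tfrac12f_2c^2v^2+O(v^{1+1/\alpha}).$$
As $F$ is bounded, this estimate holds for all $v>0$. Averaging it as in~\eqref{e.FH} gives $H(v)-F(v)=\frac12f_2c^2v^2+O(v^{1+1/\alpha})$. Here $f_2=-1/\Gamma(1-2\alpha)>0$, so $H>F$ on some interval $(0,v_1)$.

The function $-h'$ is continuous and strictly decreasing, and $-h'(b)\le(2/b)h(b/2)=O(b^{-2})$. Let $q(\sigma):=(1-\gamma)\sigma^{-\gamma}$ on $(0,1]$. For a small $\theta>0$, define $b(\sigma)$ by
$$-q(\sigma)\,h'(b(\sigma))=\theta.$$
Then $b$ is continuous and nonincreasing, and $b(\sigma)=O(\sigma^{-\gamma/2})$. Fix $\theta$ so small that $b(1)>1/v_1$, and set $B:=\int_0^1b$. By the choice of $v_1$,
\begin{equation}\label{e.strict}
\int_0^1qF(1/b)<\int_0^1qH(1/b).
\end{equation}
For fixed $L$ and $\tau\to0$, Scheff\'e's lemma gives $Ja_{\lceil\sigma J\rceil}\to q(\sigma)$ in $L^1(0,1)$.

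Consider any feasible vector $(b_j)$ in~\eqref{e.IND}, and let $\tilde b(\sigma):=\tau^{-\alpha}b_{\lceil\sigma J\rceil}$. Then $\int_0^1\tilde b\le B$. By~\eqref{e.uniform}, its miss probability is $\int_0^1qh(\tilde b)+o(1)$, uniformly in the vector. Convexity of $h$ gives
$$\int_0^1qh(\tilde b)\ge\int_0^1qh(b)-\theta\int_0^1(\tilde b-b)\ge\int_0^1qH(1/b).$$

To define a block-coded policy, cut $(0,1]$ into $L$ intervals, on each of which $b$ has integral $B/L$. Put content $j$ in block $i$ when $j/J$ lies in the $i$-th interval. Let $\bar b_L$ be the step function equal on each interval to the average of $b$ there. As $\tau\to0$, the number $\tau^\alpha|C_i|$ tends to the value of $1/\bar b_L$ on the $i$-th interval. So the miss probability tends to $\int_0^1qF(1/\bar b_L)$.

The intervals have length at most $B/(Lb(1))$, hence $\bar b_L\to b$ pointwise as $L\to\infty$. Dominated convergence and~\eqref{e.strict} complete the proof.
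\end{IEEEproof}

Finally, we measure the largest possible gain. By Lemma~\ref{l.reduction} and~\eqref{e.uniform}, the supremum of $\ONC-\IND$ over all libraries and cache sizes converges, as $\tau\to0$, to
$$G(\beta):=\sup_{v>0}\bigl(H(v)-F(v)\bigr).$$

\begin{proposition}\label{p.critical}
Let $\Phi$ be Poisson and $W=0$. Then $G(\beta)=0$ for $\beta\ge4$, and $G(\beta)>0$ for $\beta<4$. Moreover,
$$G(\beta)\sim\frac{\pi}{600}(4-\beta)^3\quad(\beta\uparrow4),\qquad G(\beta)\to\frac1e\quad(\beta\downarrow2).$$
\end{proposition}

\begin{IEEEproof}
The first two claims follow from Theorems~\ref{t.converse} and~\ref{t.direct}. Put $D_\alpha(u):=(H-F)(u/c)$. By~\eqref{e.series}, $F(u/c)=\sum_nf_nu^n/n!$. Since $|f_n|\le\Gamma(n\alpha)/\pi$, this series converges uniformly for bounded $u$ and $\alpha\in[1/2,3/4]$. Using~\eqref{e.FH} and $0\le F\le1$, we see that $D_\alpha(u)$ is jointly continuous and that, uniformly for these $\alpha$,
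\begin{equation}\label{e.cubic}
D_\alpha(u)=\tfrac12f_2u^2+\tfrac56f_3u^3+O(u^4).
\end{equation}

At $\alpha=1/2$ we have $F(u/c)=\mathrm{erf}(u/2)$. This function is strictly concave, so $D_{1/2}<0$ on $(0,\infty)$ by Jensen's inequality. Also
$$H(v)-F(v)=\Pr\{T\ge v\}-\Ex[1-e^{-T/v}]\le\frac{3\,\Ex T^2}{2v^2}-\frac{\Ex T}{v},$$
where $\Ex T^2\le2$ and $\Ex T=\sin(\pi\alpha)/(\pi\alpha)$. So $D_\alpha(u)<0$ for large $u$, uniformly in $\alpha\in[1/2,3/4]$. By compactness, for each $u_0>0$ we have $D_\alpha<0$ on $[u_0,\infty)$ once $\alpha$ is close enough to $1/2$.

As $\beta\uparrow4$, we have $f_2\sim2\alpha-1\sim(4-\beta)/4$ and $f_3\to-1/(2\sqrt\pi)$. On $(0,u_0)$, the error term in~\eqref{e.cubic} changes the coefficient of $u^3$ by $O(u_0)$. For $A_1,A_2>0$, the maximum of $A_1u^2-A_2u^3$ over $u>0$ is $4A_1^3/(27A_2^2)$, attained at $u=2A_1/(3A_2)$. Letting first $\beta\uparrow4$ and then $u_0\to0$, we obtain
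$$G(\beta)\sim\frac{8\pi}{75}f_2^3\sim\frac{\pi}{600}(4-\beta)^3.$$

As $\beta\downarrow2$, the Laplace transform $e^{-s^\alpha}$ of $c^{-1/\alpha}I$ tends to $e^{-s}$, so $cT\to1$ in distribution. Thus $D_\alpha(u)\to e^{-1/u}$ for every $u<1$. The matching upper bound follows from $e^{-T/v}-\ind(T<v)\le1/e$.
\end{IEEEproof}

\section{Numerical Results}
\label{s.numerical}

\subsection{Setup}

We illustrate the two regimes in the Poisson SIR model, with $J=kL$ equally popular contents. We compare $L$ disjoint coded blocks of size $k$ with optimal independent caching, in the limit $\tau\to0$ with $ck\tau^\alpha\to u$. The miss probabilities are $F(u/c)$, given by~\eqref{e.series}, and the Mittag-Leffler function
$$H(u/c)=\sum_{n\ge0}\frac{(-1/u)^n}{\Gamma(1+n\alpha)}.$$
For $\beta=4$ they equal $\mathrm{erf}(u/2)$ and $e^{1/u^2}\mathrm{erfc}(1/u)$. The rounded values below are not used in any proof.

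\subsection{Comparison of the Miss Probabilities}

\begin{center}
\begin{tabular}{l|ccc}
 & $u=1/2$ & $u=1$ & $u=2$\\ \hline
$\beta=3$, coded blocks & 0.216 & 0.474 & 0.892\\
$\beta=3$, independent & 0.221 & 0.404 & 0.606\\ \hline
$\beta=4$, coded blocks & 0.276 & 0.520 & 0.843\\
$\beta=4$, independent & 0.255 & 0.428 & 0.616
\end{tabular}
\end{center}

At $\beta=3$ the sign of the difference changes with $u$, as Lemma~\ref{l.sumrule} requires. The gain at $u=1/2$ is only half a percentage point, in line with the small differences reported for this exponent in~\cite{EB}. At $\beta=4$ independent caching is better in every column, as Theorem~\ref{t.converse} predicts.

\section{Conclusion}
\label{s.conclusion}

We have shown that the choice between block coding and independent caching under SINR coverage depends on the path-loss exponent. In the Poisson SIR model, block coding can win exactly when $\beta<4$. For $\beta\ge4$, the convex program~\eqref{e.IND} gives an optimal policy in the whole additive class, and under small noise it is still at least as good as every threshold policy. In a general stationary ergodic network, a finite mean of $I-Y_1$ guarantees a coding gain at low thresholds for a suitable library.

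We have not shown that this last condition is necessary outside the Poisson model. In particular, we do not know whether six is the critical exponent of the Ginibre network. The largest noise level allowed in Theorem~\ref{t.noise} also remains to be found.

\end{document}
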